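\documentclass[a4paper]{amsart}
\usepackage{a4}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\overline{\mathbb{N}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Local finiteness implies differentiability]{Sensitivity of expected utility maximization in Brownian markets with bounded coefficients: local finiteness implies continuous differentiability}
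\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider utility maximization from terminal wealth in an incomplete Brownian market with bounded coefficients and uniformly non-degenerate volatility. The utility is any increasing, strictly concave $C^1$ function on the positive half-line satisfying the Inada conditions. We prove that the value function is continuously Fr\'echet differentiable, for the supremum norm, on the interior of the set where it is finite. This holds jointly in the initial wealth, the drift, the volatility and the Girsanov kernel of the probability measure, and the derivative is explicit. The result extends a theorem of Backhoff Veraguas and Silva: it covers both weak and strong perturbations, and it needs no power bound on the utility, no lower bound at zero and no stability of the kernel of the volatility. We characterize the utilities for which differentiability holds at every such model, and show that no general rate is possible in the first order expansion. When the reference coefficients have bounded Cameron--Martin derivatives, we also compute the difference between the weak and the strong sensitivities.
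\end{abstract}

\maketitle

\section{Introduction}

Since the work of Merton \cite{Merton}, the maximization of expected utility has been the standard model of portfolio choice in continuous time. Its existence theory in incomplete markets was developed by Karatzas, Lehoczky, Shreve and Xu \cite{KLSX} and by Kramkov and Schachermayer \cite{KS99,KS03}. The last of these articles shows that existence, and differentiability with respect to the initial wealth, follow from a finiteness condition alone. Our purpose is to prove a statement of the same kind for the dependence on the market coefficients.

Continuity with respect to the model was studied by Larsen and \v Zitkovi\'c \cite{LZ} and by Kardaras and \v Zitkovi\'c \cite{KZ}. Weston \cite{Weston} showed that it can fail under changes of the volatility if there is a random endowment. For derivatives, our starting point is the article of Backhoff Veraguas and Silva \cite{BS}. They distinguish \emph{strong} perturbations, which act on the wealth equation, from \emph{weak} ones, which act on the probability measure. Their main result \cite[Theorem 2.1]{BS} gives the Hadamard differentiability of the weakly perturbed value in a Brownian market with bounded coefficients. It assumes that $U(0+)=0$, that $U(z)\le Cz^{1/p}$ for some $p>1$, and that the perturbations preserve the kernel of the volatility matrix. In that article the strong sensitivity is conjectured, and its relation to the weak one is derived heuristically.

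Strong perturbations of the market price of risk were expanded to second order by Larsen, Mostovyi and \v Zitkovi\'c \cite{LMZ} for negative powers. Mostovyi and S\^{\i}rbu \cite{MS19} did so for twice differentiable utilities whose relative risk aversion is bounded away from zero and infinity, a condition that is essentially needed at second order \cite{KSi}. Quadratic expansions were then obtained for perturbations of the num\'eraire \cite{Mos} and for semimartingale perturbations of a multidimensional model \cite{MS24}. Bartl, Neufeld and Park \cite{BNP} computed the first order effect of drift and volatility uncertainty, for bounded strategies, strongly convex costs and an invertible volatility. These works allow unbounded coefficients and more general filtrations, which we do not.

We keep the market model of \cite{BS} and remove the restrictions on the Inada utility and on the direction of the perturbation. Theorem \ref{main} states that \emph{if the value is finite on an open set of bounded, uniformly non-degenerate coefficients, then it is continuously Fr\'echet differentiable there}. The hypothesis is clearly necessary. Weak and strong perturbations are treated together. The expression for the derivative is the one suggested by the maximum principle (compare \cite{BSlag,BS,LMZ,BNP}); our contribution is its validity under finiteness alone, together with its continuity in norm.

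There are two obstacles, one at each end of the half-line. At large wealth, finiteness in each model provides no evident uniform integrability. We obtain it by pasting models along stopping times, as in the gliding hump proof of the uniform boundedness principle, and by comparing each model with one having a slightly larger market price of risk. At small wealth, the marginal utility may explode arbitrarily fast. The derivative in the volatility contains the product of the optimal portfolio and of the diffusion coefficient of the dual optimizer, and we have no adequate bound on the second factor alone. We estimate the product directly, by showing that the optimal wealth stays close to a deterministic function of the dual optimizer.

As an application we answer, in a modified form, the question in \cite[Section 5]{BS}. For reference coefficients with bounded Cameron--Martin derivatives, Theorem \ref{gap} gives the exact difference between the two sensitivities. Unlike the heuristic formula of \cite{BS}, ours does not involve a derivative of the optimal portfolio.

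Section \ref{problem} contains the model, the main results and two examples. Section \ref{tails} deals with large wealth. Section \ref{sens} deals with small wealth and completes the proof of Theorem \ref{main}. Section \ref{final} compares weak and strong sensitivities. An elementary envelope lemma is proved in the appendix.

\section{Problem statement}\label{problem}

Fix $T>0$ and integers $1\le d\le n$. Let $W$ be an $n$-dimensional Brownian motion on $(\Omega,\cF_T,\PP)$ and let $(\cF_t)_{t\le T}$ be its completed filtration. We write $\RR_{++}=(0,\infty)$, $\cE$ for the stochastic exponential and $X^*=\sup_{t\le T}X_t$. We denote by $L^2_{loc}$ the progressive processes $v$ with $\int_0^T|v|^2\dd t<\infty$ a.s.

Let $\Theta$ be the Banach space of bounded progressive processes $\theta=(\mu,\sigma,\gamma)$ with values in $\RR^d\times\RR^{d\times n}\times\RR^n$, normed by $\|\theta\|=\operatorname{ess\,sup}(|\mu|+|\sigma|+|\gamma|)$. Our parameter set is the open subset
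$$\cP:=\{\theta\in\Theta:\ (\sigma\sigma^\top)^{-1}\text{ exists and is essentially bounded}\}.$$
The discounted prices follow $\dd S=\operatorname{diag}(S)(\mu\,\dd t+\sigma\,\dd W)$, while $\gamma$ determines the probability measure through
$$\textstyle Z^\theta:=\cE(\int\gamma^\top\dd W),\qquad \dd\PP^\theta:=Z^\theta_T\,\dd\PP,\qquad W^\theta:=W-\int\gamma\,\dd t.$$
The process $W^\theta$ is a $\PP^\theta$-Brownian motion with the martingale representation property. Expectation under $\PP^\theta$ is denoted by $\EE^\theta$. Set
$$\lambda(\mu,\sigma):=\sigma^\top(\sigma\sigma^\top)^{-1}\mu,\qquad \lambda^\theta:=\lambda(\mu+\sigma\gamma,\sigma).$$
For $x>0$, let $\cX(x,\theta)$ be the set of non-negative processes of the form
$$\textstyle X=x+\int\pi^\top(\mu\,\dd t+\sigma\,\dd W)=x+\int\pi^\top\sigma(\lambda^\theta\dd t+\dd W^\theta),\qquad \pi\in L^2_{loc}.$$
They are supermartingales under $\dd\QQ^\theta:=\cE(-\int(\lambda^\theta)^\top\dd W^\theta)_T\,\dd\PP^\theta$. The strictly positive ones are the processes
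\begin{equation}\label{prop}
\textstyle X=x\,\cE\big(\int h^\top(\lambda^\theta\dd t+\dd W^\theta)\big),\qquad h=\sigma^\top\alpha,\quad \alpha=\pi/X\in L^2_{loc}.
\end{equation}

\begin{definition}
A utility function is a strictly increasing, strictly concave $C^1$ function $U:\RR_{++}\to\RR$ with $U'(0+)=\infty$ and $U'(\infty)=0$. We put $U(0):=U(0+)\in[-\infty,\infty)$.
\end{definition}

The value function is
\begin{equation}\label{value}
u(x,\theta):=\sup_{X\in\cX(x,\theta)}\EE^\theta[U(X_T)]\in[U(x),\infty],
\end{equation}
where an expectation is $-\infty$ if the negative part is not integrable. By concavity in $x$, finiteness of $u(x,\theta)$ does not depend on $x$. We define
$$\cD:=\text{the interior of }\{\theta\in\cP:\ u(1,\theta)<\infty\}.$$

Given $x$ and a reference model $\bar\theta=(\bar\mu,\bar\sigma,0)\in\cP$, with $\bar\lambda:=\lambda(\bar\mu,\bar\sigma)$, the strongly and weakly perturbed value functions of \cite{BS} are
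$$u^s(\mu,\sigma)=u\big(x,(\mu,\sigma,0)\big),\qquad u^w(\mu,\sigma)=u\big(x,(\bar\mu,\bar\sigma,\lambda(\mu,\sigma)-\bar\lambda)\big).$$
Both are therefore covered by the following theorem, which is our main result.

\begin{theorem}\label{main}
Let $U$ be any utility function.

{\rm(i)} For $(x,\theta)\in\RR_{++}\times\cD$, problem \eqref{value} has a unique solution $X$, with portfolio $\pi$. There are unique $y>0$ and $\eta\in L^2_{loc}$ such that $Y:=y\,\cE(-\int\eta^\top\dd W^\theta)$ satisfies $Y_T=U'(X_T)$ and $XY$ is a $\PP^\theta$-martingale. Moreover $\sigma\eta=\mu+\sigma\gamma$.

{\rm(ii)} The function $u$ is continuously Fr\'echet differentiable on $\RR_{++}\times\cD$. For all $\Delta x\in\RR$ and $\Delta\theta=(\Delta\mu,\Delta\sigma,\Delta\gamma)\in\Theta$,
\begin{equation}\label{formula}
\begin{split}
Du(x,\theta)(\Delta x,\Delta\theta)=y\,\Delta x&+\EE^\theta\Big[\int_0^TY\pi^\top\big[\Delta\mu+\Delta\sigma(\gamma-\eta)\big]\dd t\Big]\\
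&+\EE^\theta\Big[U(X_T)\int_0^T\Delta\gamma^\top\dd W^\theta\Big],
\end{split}
\end{equation}
and the integrals converge absolutely.
\end{theorem}

The size of $\cD$ is governed by the number
$$\kappa:=\liminf_{z\to\infty}\frac{\log z-\log(1+U^+(z))}{\sqrt{2\log z}}\in[0,\infty].$$

\begin{proposition}\label{growth}
Let $\theta\in\cP$.

{\rm(i)} If $\operatorname{ess\,sup}\int_0^T|\lambda^\theta|^2\dd t<\kappa^2$, then $\theta\in\cD$.

{\rm(ii)} If $T\operatorname{ess\,inf}|\lambda^\theta|^2>\kappa^2$, then $u(\cdot,\theta)=\infty$.

{\rm(iii)} $\cD\ne\emptyset$ if and only if $\kappa>0$, and $\cD=\cP$ if and only if $\kappa=\infty$.
\end{proposition}

Thus $u$ is $C^1$ on all of $\RR_{++}\times\cP$ exactly when $\kappa=\infty$. This includes the utilities of \cite{BS}, the logarithm and every utility that is bounded above, such as $-e^{1/z}$. It also includes utilities equal to $z\exp(-(\log z)^a)$ for large $z$, with $1/2<a<1$, whose asymptotic elasticity is one. The chain rule gives the next statement.

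\begin{corollary}\label{cor}
If $\bar\theta=(\bar\mu,\bar\sigma,0)\in\cD$, then $u^w$ and $u^s$ are continuously Fr\'echet differentiable near $(\bar\mu,\bar\sigma)$. For arbitrary bounded progressive $\Delta\mu$ and $\Delta\sigma$,
\begin{align}
Du^w(\bar\mu,\bar\sigma)(\Delta\mu,\Delta\sigma)&=\EE\Big[U(X_T)\int_0^T\delta^\top\dd W\Big],\qquad \delta:=D\lambda(\bar\mu,\bar\sigma)(\Delta\mu,\Delta\sigma),\label{weak}\\
Du^s(\bar\mu,\bar\sigma)(\Delta\mu,\Delta\sigma)&=\EE\Big[\int_0^TY\pi^\top\big[\Delta\mu-\Delta\sigma\bar\lambda-\Delta\sigma\,\nu\big]\dd t\Big].\label{strong}
\end{align}
Here $X,\pi,Y,\eta$ correspond to $(x,\bar\theta)$, and $\nu:=\eta-\bar\lambda\in\operatorname{Ker}\bar\sigma$.
\end{corollary}

\begin{remark}
Formula \eqref{weak} is that of \cite[Theorem 2.1]{BS}. As noted there, the kernel condition serves to interpret $u^w$ and is not used in differentiating it. For $u^s$ the condition matters: it forces $\Delta\sigma\,\nu=0$, and so removes the last term of \eqref{strong}.
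\end{remark}

\subsection{Examples}

The first example shows that this last term can be the whole derivative. The second shows that the order of regularity in Theorem \ref{main} cannot be raised.

\begin{proof}[Example 1]
Let $U(z)=-1/z$, $x=1$, $T=2$, $d=1$, $n=2$ and $\bar\sigma=(1,0)$. Let $\bar\mu_t=1$ for $t\le1$ and $\bar\mu_t=\one_{\{W^2_1>0\}}$ for $t>1$. The bounded martingale $\Xi_t:=\EE[\exp(-\frac14\int_0^2\bar\mu^2\dd s)\,|\,\cF_t]$ satisfies $\dd\Xi=\zeta\,\dd W^2$, where $\zeta$ is adapted to $W^2$ and vanishes after time $1$. Take $\alpha=\bar\mu/2$ in \eqref{prop} and $Y=\cE(-\int\bar\mu\,\dd W^1)\,\Xi$. Then $Y_T=X_T^{-2}$, and $XY=\cE(-\frac12\int\bar\mu\,\dd W^1)\,\Xi$ is a martingale. The inequality $U(X'_T)\le U(X_T)+Y_T(X'_T-X_T)$ shows that $X$ is optimal, and $\nu=(0,-\zeta/\Xi)^\top$.

Choose $\Delta\mu=0$ and $\Delta\sigma=(0,1)$, so that $\Delta\sigma\bar\lambda=0$ and $\delta=(0,\bar\mu)^\top$. With
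$$c:=\EE\int_0^1\zeta\,\dd t=\EE[\Xi_2W^2_1]=\frac{e^{-1/2}-e^{-1/4}}{\sqrt{2\pi}}<0,$$
the strong sensitivity \eqref{strong} equals $c/2$ and the weak sensitivity \eqref{weak} equals $-c$.
\end{proof}

\begin{proof}[Example 2]
Let $d=n=T=x=1$, $\bar\mu=0$ and $\bar\sigma=1$. Then $\pi=0$, so the derivatives \eqref{weak} and \eqref{strong} vanish. Let $\varpi>0$ be any function with $\varpi(0+)=0$. Put $a_j=2^{-j}$ and choose $\tau_j\downarrow0$ with $\tau_j\le1/2$ and $\varpi(\tau_j)\le a_j/j$. Let $\rho$ be the minimum of $1$ and the exit time of $W$ from $(-\frac12,\frac12)$, and let $c=\EE\rho$. There is a utility function with $U(0)=0$ and $U'(z)=z^{-1/2}$ outside a compact subset of $\RR_{++}$, such that $|U'(1\pm a_j)-1|\le c\tau_j/2$ for all $j$. It satisfies the hypotheses of \cite{BS}.

Under the drift $\tau_j$, the portfolio $a_j\one_{[0,\rho]}$ gives $|X_T-1|\le a_j$ and $\EE[X_T-1]=ca_j\tau_j$. Hence
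$$u^s(\tau_j,1)-u^s(0,1)\ge ca_j\tau_j/2\ge (cj/2)\,\tau_j\varpi(\tau_j).$$
The same bound holds for $u^w$, using $W_t-\tau_jt$ in place of $W_t$. So the remainder of the first order expansion is not $O(\tau\varpi(\tau))$.
\end{proof}

\section{The tails of wealth when the value is locally finite}\label{tails}

Our statements are invariant under increasing affine transformations of $U$. In this section and the next we therefore assume $U(1)=0$ and $U'(1)=1$. By concavity, $\hat U:=1+U^+$ satisfies
\begin{equation}\label{hat}
zU'(z)\le\hat U(z)\le z\quad(z\ge1),\qquad \hat U(az)\le a\hat U(z)\quad(a\ge1,\ z\ge0).
\end{equation}
Our goal is a locally uniform bound on $\EE^\theta[\Psi(X_T)]$, where
$$\Psi(z):=\hat U(z)(1+\log^+z)^2.$$

Let $\cX^+(\theta)$ be the set of strictly positive elements of $\cX(1,\theta)$, and define
$$\phi_\theta(L):=\sup_{X\in\cX^+(\theta)}\PP^\theta(X^*\ge L),\qquad L\ge1.$$
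Stopping $X$ at level $L$ and adding one unit of cash gives
\begin{equation}\label{cheb}
\hat U(L)\phi_\theta(L)\le1+u(2,\theta).
\end{equation}
In the other direction, if $X\in\cX(x,\theta)$ then $(1+X)/(1+x)\in\cX^+(\theta)$. Together with \eqref{hat} this gives
\begin{equation}\label{series}
\EE^\theta[\Psi(X_T)]\le C_x\Big(1+\sum_{j\ge0}(j+2)^2\,\hat U(e^j)\phi_\theta(e^j)\Big),
\end{equation}
with $C_x$ depending only on $x$ and increasing in $x$.

Finally, let $\PP_a$ and $\PP_b$ have densities $\cE(\int a^\top\dd W)_T$ and $\cE(\int b^\top\dd W)_T$, with $a,b$ bounded and $\int_0^T|a-b|^2\dd t\le s^2$. For $q>1$, a stopping time $\tau$ and an event $A$, H\"older's inequality yields
\begin{equation}\label{holder}
\PP_a(A\,|\,\cF_\tau)\le e^{(q-1)s^2/2}\,\PP_b(A\,|\,\cF_\tau)^{1-1/q}.
\end{equation}
All the measures $\PP^\theta$ and $\QQ^\theta$ are of this form.

\begin{proof}[Proof of Proposition \ref{growth}]
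Write $r=\sqrt{2\log L}$.

(i) Choose $s\in(0,\kappa)$ with $\int_0^T|\lambda^\theta|^2\dd t\le s^2$. We have $\QQ^\theta(X^*\ge L)\le1/L$ for $X\in\cX^+(\theta)$. So \eqref{holder} with $q=r/s$ gives $\phi_\theta(L)\le L^{-1}e^{sr}$ for large $L$. The series in \eqref{series} then converges, and $u(1,\theta)<\infty$. The hypothesis is an open condition on $\theta$, so $\theta\in\cD$.

(ii) Suppose that $|\lambda^\theta|\ge s/\sqrt T$ with $s>\kappa$. In \eqref{prop} take $x=1$ and $h=rT^{-1/2}\lambda^\theta/|\lambda^\theta|$. Then $\log X_T\ge r\xi+rs-r^2/2$, with $\xi$ standard normal under $\PP^\theta$. Hence
$$\phi_\theta(L)\ge\PP^\theta(\xi\ge r-s)=L^{-1}e^{sr+O(\log r)},$$
and the left side of \eqref{cheb} is unbounded.

(iii) In view of (i) and (ii), we only have to show that $\theta\in\cD$ implies $\kappa>0$. Let $v=\lambda^\theta/|\lambda^\theta|$ where $\lambda^\theta\neq0$, and let $v$ be the normalized first column of $\sigma^\top$ elsewhere. For small $\epsilon>0$ the model $\theta'=(\mu+\epsilon\sigma v,\sigma,\gamma)$ has finite value, and $|\lambda^{\theta'}|=|\lambda^\theta|+\epsilon$. By (ii), $\kappa\ge\epsilon\sqrt T$.
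\end{proof}

Fix now a point of $\cD$. Let $\cB'\subset\cD$ be a closed ball centred at it, so small that $(\sigma\sigma^\top)^{-1}$ is bounded uniformly on $\cB'$. Let $\cB$ be the concentric closed ball with half the radius. With $q=2$, the factor in \eqref{holder} can be replaced by a single constant $C_0$ for any two of the measures $\PP^\theta,\QQ^\theta$, $\theta\in\cB'$. Conditioning at the time when $X$ reaches $L$, we obtain a good-$\lambda$ inequality in the style of \cite{Burk}:
\begin{equation}\label{good}
\PP^\theta(X^*\ge KL)\le C_0K^{-1/2}\,\PP^\theta(X^*\ge L),\qquad \theta\in\cB',\ X\in\cX^+(\theta),\ K,L\ge1.
\end{equation}

\begin{lemma}\label{hump}
$\sup\{\hat U(L)\phi_\theta(L):\ \theta\in\cB',\ L\ge1\}<\infty$.
\end{lemma}

\begin{proof}
Suppose not. Let $p_0=1$ and let $\vartheta_0$ be the centre of $\cB'$. At step $k\ge1$, first choose $M_k\ge1$ with
$$2C_0M_k^{-1/2}\le2^{-k}\min_{i<k}p_i.$$
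Then choose $\theta_k\in\cB'$, $X^k\in\cX^+(\theta_k)$ and $L_k\ge1$ such that $A_k:=\{(X^k)^*\ge L_k\}$ and $p_k:=\PP^{\theta_k}(A_k)$ satisfy
$$p_k\hat U(L_k)\ge2kM_k^2.$$
By \eqref{hat}, $L_k\ge M_k$. Let $\tau_k$ be the first time at which $X^k$ or $Z^{\theta_k}/Z^{\vartheta_{k-1}}$ reaches $M_k$, or $T$ if there is none. Set
$$\vartheta_k:=\vartheta_{k-1}\one_{[0,\tau_k]}+\theta_k\one_{(\tau_k,T]}.$$
Since $\cB'$ is defined by a pointwise constraint, $\vartheta_k\in\cB'$.

The two processes defining $\tau_k$ start at one. They are supermartingales under $\QQ^{\theta_k}$ and $\PP^{\vartheta_{k-1}}$ respectively. Hence, by \eqref{holder},
\begin{equation}\label{rare}
\PP^\theta(\tau_k<T)\le2^{-k}\min_{i<k}p_i\qquad\text{for every }\theta\in\cB'.
\end{equation}
By the Borel--Cantelli lemma, almost surely $\tau_k=T$ for all large $k$. So $\vartheta_k$ converges pointwise to some $\vartheta\in\cB'$, and $\vartheta=\vartheta_k$ up to the stopping time $\rho_k:=\inf_{j>k}\tau_j$. By \eqref{rare}, $\PP^{\theta_k}(\rho_k<T)\le p_k/2$. On $\{\rho_k=T\}$ we have
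$$Z^\vartheta_T=Z^{\vartheta_k}_T=Z^{\theta_k}_T\,Z^{\vartheta_{k-1}}_{\tau_k}/Z^{\theta_k}_{\tau_k}\ge Z^{\theta_k}_T/M_k.$$
Therefore $\PP^\vartheta(A_k\cap\{\rho_k=T\})\ge p_k/(2M_k)$.

The process $1+(X^k_t-X^k_{t\wedge\tau_k})/M_k$ dominates $X^k_t/M_k$ and trades only after $\tau_k$. Stopped at $\rho_k$, it belongs to $\cX^+(\vartheta)$, and it reaches $L_k/M_k$ on $A_k\cap\{\rho_k=T\}$. Using \eqref{hat},
$$\hat U(L_k/M_k)\,\phi_\vartheta(L_k/M_k)\ge\frac{p_k\hat U(L_k)}{2M_k^2}\ge k.$$
This contradicts \eqref{cheb}, because $u(2,\vartheta)<\infty$.
\end{proof}

On the smaller ball this bound improves itself.

\begin{proposition}\label{moment}
For every $\bar x>0$,
$$\sup\big\{\EE^\theta[\Psi(X_T)]:\ \theta\in\cB,\ 0<x\le\bar x,\ X\in\cX(x,\theta)\big\}<\infty.$$
\end{proposition}

\begin{proof}
Choose $b>1$ so that $\theta':=(\mu+(b-1)(\mu+\sigma\gamma),\sigma,\gamma)\in\cB'$ for all $\theta\in\cB$. Then $\PP^{\theta'}=\PP^\theta$ and $\lambda^{\theta'}=b\lambda^\theta$. Let $X\in\cX^+(\theta)$ be given by \eqref{prop} and put $E:=\cE(\int h^\top\dd W^\theta)$. In the model $\theta'$ the same $h$ produces the wealth
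$$X'=X\,(X/E)^{b-1}\in\cX^+(\theta').$$
Let $L\ge1$ and $p:=\PP^\theta(X^*\ge L)$, and suppose first that $Lp\ge2$. Since $\PP^\theta(E^*\ge2/p)\le p/2$, the process $X'$ reaches $L(Lp/2)^{b-1}$ with probability at least $p/2$. By \eqref{good} and Lemma \ref{hump},
$$p/2\le C\,(Lp/2)^{-(b-1)/2}/\hat U(L).$$
Thus $Lp\le C'(L/\hat U(L))^{2/(b+1)}$. Taking $C'\ge2$, this also holds if $Lp<2$, because $\hat U(L)\le L$. We have $\kappa>0$ by Proposition \ref{growth}(iii). So there are constants $C'',c>0$ with
$$\hat U(L)\phi_\theta(L)\le C'\big(\hat U(L)/L\big)^{(b-1)/(b+1)}\le C''e^{-c\sqrt{\log L}},\qquad\theta\in\cB,\ L\ge1.$$
Now apply \eqref{series}.
\end{proof}

\section{Stability and sensitivity}\label{sens}

We shall differentiate the value for utilities with logarithmic behaviour at both ends, and then pass to the limit. Let $\NN=\{1,2,\dots,\infty\}$, with its usual compact topology. Put $U_\infty=U$, and for finite $k$ define $U_k$ by
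$$U_k(1)=0,\qquad zU_k'(z)=\big(zU'(z)\vee k^{-1}\big)\wedge k.$$
Each $U_k$ is a utility function with $U_k'(1)=1$. On any compact subset of $\RR_{++}$ we have $U_k=U$ for all large $k$. Writing $I_k=(U_k')^{-1}$, we have
\begin{equation}\label{trunc}
zU_k'(z)\le\hat U(z),\quad U_k(z)\le\hat U(z)\log z\quad(z\ge1),\qquad I_k(s)\le I_\infty(s)\vee s^{-1}\quad(s>0).
\end{equation}
Let $u_k$ be the value function for $U_k$.

Fix a compact interval $\cI\subset\RR_{++}$ and put $\cK:=\NN\times\cI\times\cB$. Constants $C$ in this section do not depend on $(k,x,\theta)\in\cK$. A random variable $\xi$ depending on $(k,x,\theta)$ is called \emph{uniformly integrable} (u.i.) if $\sup_{\cK}\EE^\theta[(|\xi|-c)^+]\to0$ as $c\to\infty$. Equivalently, $\EE^\theta|\xi|\le C$, and $\EE^\theta[|\xi|\one_A]\to0$ uniformly as $\PP^\theta(A)\to0$.

We use the following result of Kramkov and Schachermayer \cite[Theorem 2]{KS03}. Suppose that an equivalent local martingale measure exists, and that the value $u(x)$ for a utility function $U$ is finite with $u(x)/x\to0$ as $x\to\infty$. (By the conjugacy proved in \cite{KS99}, this means that the dual value function is finite.) Then $u$ is $C^1$ and the optimal wealth $X$ exists and is unique. Moreover, there is a process $Y\ge0$ with $Y_0=u'(x)$ and $Y_T=U'(X_T)$, such that $XY$ is a martingale and $X'Y$ is a supermartingale for every non-negative wealth process $X'$. The local martingale property of $Y$ for continuous prices is known from \cite{LZ}; we include the short argument.

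\begin{lemma}\label{exist}
For $(k,x,\theta)\in\cK$, the assertions of Theorem \ref{main}{\rm(i)} hold for $U_k$, and $y=\partial_xu_k(x,\theta)\le C$.
\end{lemma}

\begin{proof}
Let $z>0$, $L>1$ and $X\in\cX(z,\theta)$, and put $X'=(1+X)/(1+z)$. By \eqref{hat} for $U_k$,
$$U_k(X_T)\le U_k((1+z)L)+(1+z)\big(1+U_k(X'_T)\big)\one_{\{X'_T>L\}}.$$
By \eqref{trunc} and Proposition \ref{moment}, $u_k(z,\theta)\le U_k((1+z)L)+C(1+z)/\log L$. Hence $u_k(z,\theta)/z\to0$ as $z\to\infty$, and the quoted result applies. Concavity gives $y\le2\big(u_k(x,\theta)-U_k(x/2)\big)/x\le C$.

Let $X$ now be optimal. Since $X_T$ and $Y_T=U_k'(X_T)$ are finite, both are strictly positive. So $X$ has the form \eqref{prop}, and the martingale $\Pi:=XY$ equals $xy\,\cE(\int\beta^\top\dd W^\theta)$ for some $\beta\in L^2_{loc}$. Thus $\dd Y=Y(a\,\dd t-\eta^\top\dd W^\theta)$ for some process $a$, with $\eta=h-\beta$. Testing the supermartingale property with constant proportions $v$ gives $a+v^\top\sigma(\lambda^\theta-\eta)\le0$ a.e., for all rational vectors $v$. Hence $\sigma\eta=\sigma\lambda^\theta=\mu+\sigma\gamma$. As $\Pi$ has no drift, $a=0$. Uniqueness of $(y,\eta)$ follows from $X_tY_t=\EE^\theta[X_TU_k'(X_T)|\cF_t]$.
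\end{proof}

From now on $X,\alpha,h,Y,y,\eta,\Pi,\beta$ refer to the optimizer for $(k,x,\theta)\in\cK$. Note that $Y\pi=\Pi\alpha$, that $|\alpha|\le C|h|$, and that
\begin{equation}\label{recover}
\alpha=(\sigma\sigma^\top)^{-1}(\sigma\beta+\mu+\sigma\gamma),\qquad \eta=\sigma^\top\alpha-\beta.
\end{equation}

We next construct the functions used to control small wealth. Let $m$ be the probability measure on $(1,\infty)$ with $m((s,\infty))=I_k(s)\wedge1$. For $s>0$ put $g_z(s):=s^2z/(s+z)^2$ and
$$\Phi(s):=\int(s\wedge z)\,m(\dd z),\qquad f(s):=\int\frac{sz}{s+z}\,m(\dd z),\qquad g(s):=\int g_z(s)\,m(\dd z).$$
The function $\Phi$ is concave and increasing, with $\Phi'=I_k\wedge1$. It need not be $C^2$, and $f$ serves as a smooth substitute. We have $(s^2/z)\wedge z\le4g_z(s)$ and $0<g_z(s)\le s\wedge z$. Direct computation on the integrands gives
\begin{equation}\label{fg}
0\le\Phi-f\le4g,\qquad sf'=f-g,\qquad 0\le sg'\le2g,\qquad s^2|f''|\le2g,\qquad s^2|g''|\le2g.
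\end{equation}
Writing $\EE_t=\EE^\theta[\,\cdot\,|\cF_t]$, define
$$N_t:=\EE_t[(X_T-1)^+Y_T],\qquad M_t:=\EE_t[U_k^-(X_T)],\qquad R_t:=N_t+g(Y_t)>0.$$

The next proof compares $Y$ with its continuation by the density of $\QQ^\theta$. This device is used in \cite[Lemma 3.6]{KW} under a lower bound on the risk aversion.

\begin{lemma}\label{close}
$|\Pi-f(Y)|\le CR$ and $M\le CR$.
\end{lemma}

\begin{proof}
We have $\Phi'(Y_T)=X_T\wedge1$, so $\Pi_t-N_t=\EE_t[Y_T\Phi'(Y_T)]$. Integration by parts gives $U_k^-(I_k(s))=\Phi(s)-s\Phi'(s)$. Jensen's inequality gives $\EE_t\Phi(Y_T)\le\Phi(Y_t)$, since $Y$ is a supermartingale. Hence
\begin{equation}\label{upper}
0\le M_t\le\Phi(Y_t)-\Pi_t+N_t.
\end{equation}

Let $\rho$ be the density of $\QQ^\theta$ with respect to $\PP^\theta$, divided by its conditional expectation given $\cF_t$. Then $\EE_t\rho=1$, $\EE_t\rho^2\le C$ and $\EE_t[\rho X_T]\le X_t$. By concavity,
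$$\Phi(2Y_t\rho)\le\Phi(Y_T)+(X_T\wedge1)(2Y_t\rho-Y_T),$$
and so
$$\EE_t\Phi(2Y_t\rho)\le\Phi(Y_t)+2\Pi_t-(\Pi_t-N_t).$$
On the other hand, for all $s,z>0$,
$$\EE_t[(2s\rho)\wedge z]\ge2(s\wedge z)-C\big((s^2/z)\wedge z\big).$$
For $s\le z$ this follows from $a\wedge z\ge a-a^2/(4z)$, and for $s>z$ it is trivial once $C\ge2$. Integrating in $z$ gives $\EE_t\Phi(2Y_t\rho)\ge2\Phi(Y_t)-Cg(Y_t)$. Therefore
$$\Phi(Y_t)-\Pi_t\le N_t+Cg(Y_t).$$
Both assertions follow from this, \eqref{upper} and \eqref{fg}.
\end{proof}

\begin{lemma}\label{energy}
The random variable $\int_0^TR(1+|\eta|^2)\,\dd t$ is u.i.
\end{lemma}

\begin{proof}
For $v\in L^2_{loc}$, the variable $\Xi(v):=\cE(-\frac12\int v^\top\dd W^\theta)_T$ has mean at most one, and
\begin{equation}\label{qv}
\textstyle\int_0^T|v|^2\dd t=8\log\Xi(v)-4\log\cE(-\int v^\top\dd W^\theta)_T.
\end{equation}

\emph{The term $N$.} The variable $N_T$ vanishes unless $X_T>1$, and by \eqref{hat} and \eqref{trunc},
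\begin{equation}\label{NT}
N_T\le X_TY_T\le\hat U(X_T)\le X_T\qquad\text{on }\{X_T>1\}.
\end{equation}
Where $N_T>0$ we thus have $1/Y_T\le X_T/N_T$, whence $N_T\log(1/Y_T)\le N_T\log^+X_T+1$. Put $\Xi=\Xi(\eta)$. Distinguishing whether $\Xi\le X_T^2$ or not, we get
$$N_T\log^+\Xi\le2N_T\log^+X_T+\Xi^{1/2}\log^+\Xi.$$
So, by \eqref{qv} and $y\le C$, the variable $H:=\int_0^T(1+|\eta|^2)\dd t$ satisfies
$$N_TH\le C\big(\hat U(X_T)(1+\log^+X_T)+\Xi^{1/2}\log^+\Xi\big).$$
The right side is u.i., by Proposition \ref{moment} and $\EE^\theta\Xi\le1$.

Let $A_t=\int_0^tN(1+|\eta|^2)\dd s$, and let $\tau$ be the first time $A$ reaches $c$, or $T$ if there is none. Since $N$ is a martingale, $\EE^\theta A_T=\EE^\theta[N_TH]\le C$ and
$$\EE^\theta[(A_T-c)^+]=\EE^\theta[A_T-A_\tau]\le\EE^\theta[N_TH\one_{\{\tau<T\}}].$$
As $\PP^\theta(\tau<T)\le C/c$, the variable $A_T$ is u.i.

\emph{The term $g(Y)$.} For $z>1$ put $B_z=\int_0^Tg_z(Y)(1+|\eta|^2)\dd t$ and $v=\eta Y/(Y+z)$. Then $g_z(Y)|\eta|^2=z|v|^2$ and
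$$\textstyle\cE(-\int v^\top\dd W^\theta)=(Y+z)/(y+z)\ge(1+y/z)^{-1}.$$
Taking logarithms and localizing gives $\EE^\theta\int_0^T|v|^2\dd t\le2\log(1+y/z)\le2y/z$. Since $g_z(Y)\le Y$, it follows that $\EE^\theta B_z\le(T+2)y$. By \eqref{qv}, $\int_0^T|v|^2\dd t\le8\log^+\Xi(v)+C$. Since $g_z\le z$, it follows that $\|B_z\|_{L^2(\PP^\theta)}\le Cz$.

For $c>1$, the variable $\int_{(1,c]}B_z\,m(\dd z)$ therefore has $L^2$-norm at most $Cc$. By \eqref{trunc}, the variable $\int_{(c,\infty)}B_z\,m(\dd z)$ has mean at most $C(I_\infty(c)\vee c^{-1})$, which tends to zero as $c\to\infty$. So $\int B_z\,m(\dd z)$ is u.i.
\end{proof}

We can now control the terms of \eqref{formula}. Part (i) below is proved by a Bellman function argument, and part (ii) uses Gundy's reverse maximal inequality \cite{Gundy}.

\begin{proposition}\label{UI}
{\rm(i)} The random variable $\int_0^T\Pi|\alpha|(1+|\eta|)\,\dd t$ is u.i.

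{\rm(ii)} The random variable $U_k(X_T)\int_0^T\Delta\gamma^\top\dd W^\theta$ is u.i., uniformly over progressive $\Delta\gamma$ with $|\Delta\gamma|\le1$.
\end{proposition}

\begin{proof}
(i) Write $\dd N=\zeta^\top\dd W^\theta$. By \eqref{NT} and Proposition \ref{moment}, $\EE^\theta[N_T(1+\log^+N_T)]\le C$. Apply It\^o's formula to the submartingale $(N+\epsilon)\log(N+\epsilon)$ and localize. This gives $\EE^\theta\int_0^T|\zeta|^2/(N+\epsilon)\,\dd t\le C$ for $0<\epsilon\le1$. Since $R\ge N$, we obtain $\EE^\theta\int_0^T|\zeta|^2/R\,\dd t\le C$.

Let $K=\Pi-f(Y)$ and $q=K/R$. By Lemma \ref{close}, $|q|\le C$. By \eqref{fg}, the $\PP^\theta$-drifts of $K$ and $R$ are at most $R|\eta|^2$ in absolute value. Their diffusion coefficients are, respectively,
$$a=\Pi h-(K+g(Y))\eta,\qquad b=\zeta-Yg'(Y)\eta.$$
It\^o's formula gives
$$\dd(K^2/R)=2q\,\dd K-q^2\dd R+R^{-1}|a-qb|^2\dd t.$$
We have $0\le K^2/R\le C(N+Y)$, and $N+Y$ is a supermartingale. Localization and Lemma \ref{energy} therefore yield
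$$\EE^\theta\int_0^T\frac{|a-qb|^2}{R}\,\dd t\le C(N_0+y)+C\,\EE^\theta\int_0^TR|\eta|^2\dd t\le C.$$
Since $\Pi|h|\le|a-qb|+C|\zeta|+CR|\eta|$, we conclude that $\EE^\theta\int_0^T\Pi^2|h|^2/R\,\dd t\le C$. For any event $A$, the Cauchy--Schwarz inequality now gives
$$\EE^\theta\Big[\one_A\int_0^T\Pi|h|(1+|\eta|)\dd t\Big]\le C\,\EE^\theta\Big[\one_A\int_0^TR(1+|\eta|^2)\dd t\Big]^{1/2}.$$
The claim follows from Lemma \ref{energy} and $|\alpha|\le C|h|$.

(ii) Doob's $L\log L$ inequality gives $\EE^\theta N^*\le C$. Since $\PP^\theta(Y^*>s)\le y/s$,
$$\EE^\theta g(Y^*)\le y\int_0^\infty\frac{g'(s)}{s}\,\dd s=y\int\!\!\int_0^\infty\frac{2z^2}{(s+z)^3}\,\dd s\,m(\dd z)=y.$$
So $\EE^\theta M^*\le C$ by Lemma \ref{close}. For $s\ge s_0:=M_0\vee1$, stopping the continuous martingale $M$ at level $s$ gives $\EE^\theta[M_T\one_{\{M_T\ge s\}}]\le s\,\PP^\theta(M^*\ge s)$. Integrating against $\dd s/s$, we get $\EE^\theta[M_T\log^+(M_T/s_0)]\le C$. Also $U_k^+\log^+U_k^+\le\Psi$, by \eqref{trunc} and $U_k(z)\le z$. Thus $V:=|U_k(X_T)|$ satisfies $\EE^\theta[V\log^+V]\le C$.

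The variable $J:=|\int_0^T\Delta\gamma^\top\dd W^\theta|$ satisfies $\PP^\theta(J>s)\le2e^{-s^2/(2T)}$. Finally,
$$VJ\le4V\sqrt{T\log^+V}+Je^{J^2/(16T)},$$
where the first term is u.i.\ and the second is bounded in $L^2$.
\end{proof}

Let $G_k(x,\theta)$ be the linear form given by the right side of \eqref{formula}, with $U_k$ in place of $U$. By Proposition \ref{UI} it belongs to the dual of $\RR\times\Theta$.

\begin{proposition}\label{stab}
The maps $(k,x,\theta)\mapsto u_k(x,\theta)$ and $(k,x,\theta)\mapsto G_k(x,\theta)$ are continuous on $\cK$, the second one for the dual norm.
\end{proposition}

\begin{proof}
Let $(k_j,x_j,\theta_j)\to(k,x,\theta)$. We mark the corresponding objects by an index $j$, and write $u^j=u_{k_j}(x_j,\theta_j)$, $Z^j=Z^{\theta_j}$ and $Z=Z^\theta$. Note that $Z^j_T\to Z_T$ in $L^1(\PP)$. On each compact subset of $\RR_{++}$, $U_{k_j}=U_k$ for all large $j$.

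\emph{Step 1: lower bound.} The wealth processes $\tilde X^j=x_j\cE(\int\alpha^\top(\mu_j\dd t+\sigma_j\dd W))$ satisfy $\tilde X^j_T\to X_T$ in probability. For $0<\epsilon<1$, the variables $U_{k_j}(\epsilon x_j+(1-\epsilon)\tilde X^j_T)$ are bounded below uniformly in $j$. Fatou's lemma and concavity give $\liminf u^j\ge\epsilon U_k(x)+(1-\epsilon)u_k(x,\theta)$. Hence $\liminf u^j\ge u_k(x,\theta)$.

\emph{Step 2: convergence of the values and of the terminal wealths.} Put
$$\textstyle\tilde\eta^j=\eta+\lambda(\mu_j+\sigma_j\gamma_j-\sigma_j\eta,\sigma_j),\qquad \tilde Y^j=y\,\cE(-\int(\tilde\eta^j)^\top\dd W^{\theta_j}).$$
Then $\sigma_j\tilde\eta^j=\mu_j+\sigma_j\gamma_j$, so $X^j\tilde Y^j$ is a $\PP^{\theta_j}$-local martingale and $\EE[Z^j_T\tilde Y^j_TX^j_T]\le x_jy$. Also $|\tilde\eta^j-\eta|\le C\|\theta_j-\theta\|(1+|\eta|)$, so $Z^j_T\tilde Y^j_T\to Z_TY_T$ in probability.

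For $L>1$ let $\xi_j=(X^j_T\wedge L)\vee L^{-1}$. By dominated convergence,
$$\EE^\theta[Y_T\xi_j]\le y/L+x_jy+L\,\EE[(Z_TY_T-Z^j_T\tilde Y^j_T)^+]=y/L+xy+o(1).$$
By \eqref{trunc} and Proposition \ref{moment},
$$u^j\le\EE^{\theta_j}[U_{k_j}(\xi_j)]+C/\log L=\EE^\theta[U_k(\xi_j)]+C/\log L+o(1).$$
The function $F(a,b):=U_k(a)+U_k'(a)(b-a)-U_k(b)\ge0$ therefore satisfies
$$0\le\EE^\theta F(X_T,\xi_j)\le u_k(x,\theta)-u^j+y/L+C/\log L+o(1).$$
With Step 1, this gives $u^j\to u_k(x,\theta)$ and $\lim_{L\to\infty}\limsup_j\EE^\theta F(X_T,\xi_j)=0$.

Let $\epsilon>0$ be small and $L\ge1/\epsilon$. On the event $\{2\epsilon\le X_T\le\epsilon^{-1}-\epsilon,\ |X^j_T-X_T|\ge\epsilon\}$ we have $|\xi_j-X_T|\ge\epsilon$. By strict concavity, $F(X_T,\xi_j)$ is there at least a positive constant independent of $j$ and $L$. Hence $X^j_T\to X_T$ in probability.

\emph{Step 3: convergence of the integrands.} Since $\cI$ was arbitrary, the concave $C^1$ functions $u_{k_j}(\cdot,\theta_j)$ converge pointwise on $\RR_{++}$ to the $C^1$ function $u_k(\cdot,\theta)$. Their derivatives then converge locally uniformly \cite[Theorem 25.7]{Rock}, so $y_j\to y$. Consider the positive $\PP$-martingales
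$$\textstyle Z^j\Pi^j=x_jy_j\,\cE(\int(\beta^j+\gamma_j)^\top\dd W).$$
Their terminal values $Z^j_TX^j_TU'_{k_j}(X^j_T)$ converge in probability to $Z_T\Pi_T$, and their means converge to its mean $xy$. By Scheff\'e's lemma the convergence holds in $L^1(\PP)$. Thus $Z^j\Pi^j-Z\Pi\to0$ uniformly in probability, and the quadratic variation of this continuous martingale tends to zero in probability. The paths of $Z$ and $\Pi$ are continuous and strictly positive. Using \eqref{recover}, we conclude that
$$\sup_{t\le T}|\Pi^j_t-\Pi_t|+\int_0^T\big(|\beta^j-\beta|^2+|\alpha^j-\alpha|^2+|\eta^j-\eta|^2\big)\dd t\to0\quad\text{in probability}.$$

\emph{Step 4: convergence of the linear forms.} Put
$$\Gamma(\Delta\theta):=\int_0^T\Pi\alpha^\top[\Delta\mu+\Delta\sigma(\gamma-\eta)]\dd t+U_k(X_T)\int_0^T\Delta\gamma^\top\dd W^\theta,$$
and define $\Gamma^j$ likewise. Let $(\Delta\theta_j)$ be any sequence in the unit ball of $\Theta$. By Steps 2 and 3,
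$$Z^j_T\Gamma^j(\Delta\theta_j)-Z_T\Gamma(\Delta\theta_j)\to0\quad\text{in probability}.$$
These variables are uniformly integrable under $\PP$, by Proposition \ref{UI} and the bound $\PP^{\theta'}(A)\le C\,\PP(A)^{1/2}$, $\theta'\in\cB$, from \eqref{holder}. So their expectations tend to zero. As $(\Delta\theta_j)$ was arbitrary and $y_j\to y$, we get $G_{k_j}(x_j,\theta_j)\to G_k(x,\theta)$ in norm.
\end{proof}

For finite $k$ a one-sided estimate is obtained by keeping the optimal proportions fixed, as is done in \cite{LMZ}.

\begin{lemma}\label{dini}
Let $(k,x,\theta)\in\cK$ with $k<\infty$. For every $(\Delta x,\Delta\theta)\in\RR\times\Theta$,
$$\liminf_{\epsilon\downarrow0}\frac{u_k(x+\epsilon\Delta x,\theta+\epsilon\Delta\theta)-u_k(x,\theta)}{\epsilon}\ge G_k(x,\theta)(\Delta x,\Delta\theta).$$
\end{lemma}

\begin{proof}
The martingale $\Pi$ takes values in $[k^{-1},k]$. By the Burkholder--Davis--Gundy inequality and \eqref{recover}, $\int_0^T(|\beta|^2+|\alpha|^2)\dd t$ has moments of all orders under $\PP^\theta$. Let $X^\epsilon\in\cX(x+\epsilon\Delta x,\theta+\epsilon\Delta\theta)$ be the wealth process with proportions $\alpha$. With $v=\Delta\sigma^\top\alpha$,
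\begin{gather*}
\log X^\epsilon_T=\log X_T+\log(1+\epsilon\Delta x/x)+\epsilon A-\frac{\epsilon^2}{2}\int_0^T|v|^2\dd t,\\
A:=\int_0^T\big[\alpha^\top\Delta\mu+v^\top(\gamma-h)\big]\dd t+\int_0^Tv^\top\dd W^\theta.
\end{gather*}
The function $s\mapsto U_k(e^s)$ is $C^1$ with derivative at most $k$. By dominated convergence, $\epsilon\mapsto U_k(X^\epsilon_T)$ is differentiable at zero in $L^2(\PP^\theta)$, with derivative $\Pi_T(\Delta x/x+A)$. The density $\dd\PP^{\theta+\epsilon\Delta\theta}/\dd\PP^\theta=\cE(\epsilon\int\Delta\gamma^\top\dd W^\theta)_T$ is also differentiable at zero in $L^2(\PP^\theta)$, with derivative $\int_0^T\Delta\gamma^\top\dd W^\theta$. Furthermore $\EE^\theta\Pi_T=xy$ and
$$\EE^\theta[\Pi_TA]=\EE^\theta\int_0^T\Pi\big[\alpha^\top\Delta\mu+v^\top(\gamma-h+\beta)\big]\dd t,\qquad h-\beta=\eta.$$
So $\epsilon\mapsto\EE^{\theta+\epsilon\Delta\theta}[U_k(X^\epsilon_T)]$ has derivative $G_k(x,\theta)(\Delta x,\Delta\theta)$ at zero. This function is a lower bound for the perturbed value, with equality at $\epsilon=0$.
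\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Every point of $\RR_{++}\times\cD$ is interior to a set $\cI\times\cB$ as above. Part (i) is Lemma \ref{exist} with $k=\infty$. Absolute convergence in \eqref{formula} follows from Proposition \ref{UI}. By Proposition \ref{stab} and Lemma \ref{dini}, Lemma \ref{envelope} of the appendix applies to $u_k$ and $G_k$ on the interior of $\cI\times\cB$. This proves (ii).
\end{proof}

\section{A final comparison of the two sensitivities}\label{final}

For drift perturbations, the strong sensitivity conjectured in \cite[Section 5]{BS} reads, in our notation, $\EE[U'(X_T)\int_0^T\pi^\top\Delta\mu\,\dd t]$. Formula \eqref{strong} confirms this whenever $Y$ is a true martingale. That is the case, for instance, if the relative risk aversion is bounded away from zero and infinity \cite[Example 5.2]{KW}. With $Y_t$ kept inside the time integral, the formula needs no such condition.

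We turn to the difference between \eqref{weak} and \eqref{strong}. Let $\Omega$ be the canonical Wiener space, and assume the following about $c=(\bar\mu,\bar\sigma)$.

\medskip\noindent
{\bf(H)} The process $c$ is bounded and progressive for the uncompleted filtration. There is a bounded kernel $D_sc_t(\omega)$, measurable for the product of the Borel $\sigma$-field in $s$ and the progressive $\sigma$-field in $(t,\omega)$, such that
$$\frac{\dd}{\dd\epsilon}\,c_t\Big(\omega+\epsilon\int_0^\cdot v_s\,\dd s\Big)\Big|_{\epsilon=0}=\int_0^tD_sc_t(\omega)\,v_s\,\dd s$$
for all $(t,\omega)$ and all bounded Borel $v:[0,T]\to\RR^n$.

\medskip\noindent
An example is $c_t=F(t,W_t)$, with $F$ bounded and $C^1$ in space with bounded gradient. For a bounded progressive $\delta$ we write $(\nabla_\delta c)_t:=\int_0^tD_sc_t\,\delta_s\,\dd s$.

\begin{theorem}\label{gap}
Let $U$ be a utility function, let $\bar\theta=(\bar\mu,\bar\sigma,0)\in\cD$ and assume {\bf(H)}. For every bounded progressive $\RR^n$-valued $\delta$,
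\begin{equation}\label{ibp}
\EE\Big[U(X_T)\int_0^T\delta^\top\dd W\Big]=\EE\Big[\int_0^TY\pi^\top\big[\bar\sigma\delta+\nabla_\delta\bar\mu-(\nabla_\delta\bar\sigma)\eta\big]\dd t\Big].
\end{equation}
Consequently, with $\delta$ and $\nu$ as in Corollary \ref{cor},
\begin{equation}\label{difference}
(Du^w-Du^s)(\bar\mu,\bar\sigma)(\Delta\mu,\Delta\sigma)=\EE\Big[\int_0^TY\pi^\top\big[\Delta\sigma\,\nu+\nabla_\delta\bar\mu-(\nabla_\delta\bar\sigma)\eta\big]\dd t\Big].
\end{equation}
\end{theorem}

As in the heuristic argument of \cite{BS}, we use the shift of Wiener space that underlies Bismut's integration by parts formula; see also \cite{Mon}. We apply it to the whole optimization problem rather than to its solution. The shift generally moves the kernel of $\bar\sigma$, so we need Theorem \ref{main} for arbitrary volatility perturbations.

\begin{proof}
Suppose first that $\delta=\xi\one_{(a,b]}$, where $\xi$ is a bounded Borel function of the path up to time $a$. Let $S_\epsilon(\omega)=\omega+\epsilon\int_0^\cdot\delta_s(\omega)\,\dd s$. Then $\delta\circ S_\epsilon=\delta$, so $S_\epsilon$ is a non-anticipating bijection with non-anticipating inverse $S_{-\epsilon}$. By Girsanov's theorem, its law under $\PP$ is $\PP^{(\bar\mu,\bar\sigma,\epsilon\delta)}$. Put
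$$\theta_\epsilon:=\big((\bar\mu+\epsilon\bar\sigma\delta)\circ S_\epsilon,\ \bar\sigma\circ S_\epsilon,\ 0\big).$$
By {\bf(H)} and the mean value theorem, $(\theta_\epsilon-\bar\theta)/\epsilon$ is bounded in $\Theta$. It converges pointwise to $(\bar\sigma\delta+\nabla_\delta\bar\mu,\nabla_\delta\bar\sigma,0)$ as $\epsilon\to0$. In particular $\theta_\epsilon\in\cD$ for small $\epsilon$.

Since $W\circ S_\epsilon=W+\epsilon\int\delta\,\dd t$, the map $X'\mapsto X'\circ S_\epsilon$ is a bijection from $\cX(x,\bar\theta)$ onto $\cX(x,\theta_\epsilon)$. Together with Theorem \ref{main}, this gives
$$u\big(x,(\bar\mu,\bar\sigma,\epsilon\delta)\big)=u(x,\theta_\epsilon)=u(x,\bar\theta)+Du(x,\bar\theta)(0,\theta_\epsilon-\bar\theta)+o(\epsilon).$$
Subtract $u(x,\bar\theta)$, divide by $\epsilon$ and let $\epsilon\to0$. Formula \eqref{formula} and dominated convergence, justified by Proposition \ref{UI}(i), yield \eqref{ibp}.

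Both sides of \eqref{ibp} are linear in $\delta$. By Proposition \ref{UI}, both are continuous under bounded a.e.\ convergence of $\delta$. Every bounded progressive process is such a limit of finite sums of the processes just treated. So \eqref{ibp} holds in general.

Finally, differentiating $\sigma\lambda(\mu,\sigma)=\mu$ gives $\bar\sigma\delta=\Delta\mu-\Delta\sigma\bar\lambda$ for the $\delta$ of Corollary \ref{cor}. Subtracting \eqref{strong} from \eqref{ibp} proves \eqref{difference}.
\end{proof}

The difference thus has two sources: the motion of the kernel of the volatility, and the dependence of the reference coefficients on the path. It vanishes if the reference coefficients are deterministic and the kernel is preserved, even when the perturbations are random. The expression proposed in \cite{BS} contains a path derivative of the optimal portfolio. We do not prove that this derivative exists, and \eqref{difference} does not require it.

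\section*{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

The following lemma is an elementary relative of the integral envelope theorem of Milgrom and Segal \cite{MiS}. It lets us work with one-sided estimates only.

\begin{lemma}\label{envelope}
Let $O$ be an open convex subset of a Banach space $E$. Let $(k,z)\mapsto v_k(z)\in\RR$ and $(k,z)\mapsto G_k(z)\in E^*$ be continuous on $\NN\times O$. Suppose that for all finite $k$, all $z\in O$ and all $w\in E$,
$$\liminf_{\epsilon\downarrow0}\ \epsilon^{-1}\big(v_k(z+\epsilon w)-v_k(z)\big)\ge G_k(z)w.$$
Then $v_\infty$ is continuously Fr\'echet differentiable and $Dv_\infty=G_\infty$.
\end{lemma}

\begin{proof}
Let $z,z+w\in O$ and $k<\infty$. The function $s\mapsto v_k(z+sw)-\int_0^sG_k(z+rw)w\,\dd r$ is continuous on $[0,1]$ and has non-negative lower right Dini derivative. So it is non-decreasing. Exchanging the two endpoints gives the reverse inequality, and hence
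$$v_k(z+w)-v_k(z)=\int_0^1G_k(z+rw)w\,\dd r.$$
The integrand is continuous in $(k,r)$ on the compact set $\NN\times[0,1]$, so the identity extends to $k=\infty$. The conclusion follows from the continuity of $G_\infty$.
\end{proof}

\end{document}
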